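\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{Round Level Sets Suffice for Learning with Adversarial Noise}
\author{Claude}
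\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected loss $\cL(w)$ when the loss of each example is bounded and quasi-convex in $w$. Examples include the zero-one loss of a linear classifier and the square loss of a monotone neuron. Suppose that, above some level $\lambda$, moving $\kappa$ times closer to a point $\ws$ always divides $\cL$ by four. We give a polynomial-time algorithm that reaches loss $O(\kappa^2\cL(\ws)+\lambda)+\eps$, with no assumption on moments, densities, smoothness or the noise. The factor $\kappa^2$ is optimal unless $\mathrm{NP}=\mathrm{RP}$.

It follows that halfspaces can be learned to error $O(\opt)+\eps$ whenever the disagreement of two halfspaces is proportional to their angle. If the disagreement is only bounded above by a multiple of the angle, we obtain $O(\opt^{1/3})+\eps$, and show that a better exponent is NP-hard for proper learners. We also obtain a constant-factor approximation for arbitrarily steep or discontinuous monotone activations under heavy-tailed marginals.
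\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A homogeneous halfspace is a classifier $h_w(x)=\sign\ip{w}{x}$ with $w\neq0$. An agnostic learner receives examples from a distribution $\D$ on $\R^d\times\{\pm1\}$ with arbitrary labels. It tries to make $\err(w)=\pr[h_w(x)\ne y]$ small compared with $\opt=\inf_w\err(w)$. In general it is NP-hard to find a halfspace that beats random guessing by a constant, even when $\opt$ is an arbitrarily small constant \cite{GR09,FGKP09}.

Under isotropic log-concave marginals, error $O(\opt)+\eps$ is achievable in polynomial time \cite{ABL17}. Diakonikolas, Kontonis, Tzamos and Zarifis \cite{DKTZ20} obtained this guarantee by running SGD on a sigmoid loss, for a larger class of \emph{well-behaved} marginals that allows polynomial tails. They proved that minimizing a convex surrogate cannot achieve it, and they asked about the role of non-convexity for other activations.

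Such proofs use the distributional assumption twice. First, it shows that the disagreement $\dis(u,v)=\pr[h_u(x)\neq h_v(x)]$ is proportional to the angle $\theta(u,v)$. This concerns only the \emph{values} of the zero-one loss, and it says that the target is identifiable. Second, it limits how far a few bad examples can move a \emph{gradient}. The second step is what makes the algorithm work. It relies on densities and moments, and it is redone for each family of distributions and each activation.

We show that the second step needs no assumption of its own. A condition on the values of the objective already gives an efficient algorithm, in the following general model.

\begin{definition}[Expected quasi-convex loss]\label{def:model}
An example $\omega$ is drawn from an unknown distribution. It defines a loss $\ell(\cdot\,;\omega):\R^d\to[0,1]$ with convex sublevel sets. The goal is to minimize $\cL(w)=\E[\ell(w;\omega)]$ over a domain $W$, which is either
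\begin{enumerate}
\item a closed convex subset of the unit ball, onto which we can project, or
\item the unit sphere, in which case we require $\ell(cw;\omega)=\ell(w;\omega)$ for all $c>0$.
\end{enumerate}
The learner can draw examples and evaluate their losses. When $\ell(w;\omega)>0$, it can also obtain a \emph{cut} at $w$: a vector $z\ne0$ such that $\ip{z}{v-w}\ge0$ whenever $\ell(v;\omega)<\ell(w;\omega)$.
\end{definition}

Cuts exist by the separating hyperplane theorem. For the zero-one loss of a halfspace, $yx$ is a cut. For the loss $(\sigma(\ip wx)-y)^2$ with $\sigma$ non-decreasing, $(y-\sigma(\ip wx))x$ is a cut. (If $x=0$, any nonzero vector will do.) The model also contains the zero-one loss of multiclass linear classifiers, and the fraction of violated constraints in any system of convex constraints. An average of quasi-convex functions need not be quasi-convex, and $\cL$ may be discontinuous and have many local minima.

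\subsection{Our Contributions}

\begin{definition}[Round objective]\label{def:round}
Let $\kappa\ge1$ and $\lambda\ge0$. We call $\cL$ \emph{$(\kappa,\lambda)$-round at $\ws\in W$} if, for every $w\in W$ with $\cL(w)\ge\lambda$ and every $v\in\R^d$,
\[
\nm{v-\ws}\le\nm{w-\ws}/\kappa\quad\Longrightarrow\quad \cL(v)\le\cL(w)/4 .
\]
\end{definition}

For example, it suffices that for each $s\ge\lambda$ some ball around $\ws$ lies inside $\{\cL\le s/4\}$, while its $\kappa$-fold dilation contains $\{\cL\le s\}\cap W$.

\begin{theorem}[Main result]\label{thm:intro}
Suppose that $\cL$ is $(\kappa,\lambda)$-round at $\ws$, and that $\cL\le\lambda$ within distance $r\le 1$ of $\ws$. Given $\kappa,r,\eps$, an algorithm running in time $\poly(d,\kappa,1/\eps,\log(1/r))$ finds, with probability $99\%$, a point $\widehat w\in W$ with
\[
\cL(\widehat w)\le O(\kappa^2)\,\cL(\ws)+3\lambda+\eps .
\]
For constant $\kappa$ it uses $\widetilde O((d/\eps)\log(2/r))$ examples.
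\end{theorem}

Every objective is round above a high enough level, so the theorem has a form with no hypothesis at all. Write $\cL_\rho(w)=\sup_{\nm u\le\rho}\cL(w+u)$.

\begin{corollary}[Flat minima]\label{cor:flat}
For every $\cL$ as in Definition~\ref{def:model} and every $\rho\in(0,1]$, one can find in time $\poly(d,1/\rho,1/\eps)$, with probability $99\%$, a point $\widehat w\in W$ with
\[
\cL(\widehat w)\le O\Big(\inf_{w\in W}\big\{\cL_\rho(w)+\cL(w)/\rho^2\big\}\Big)+\eps .
\]
\end{corollary}

Flatness is much weaker than a margin. A margin requires most examples to survive all small perturbations of $w$. Flatness requires only that each perturbation spares most examples. Normalized Gaussian examples have margin about $d^{-1/2}$, yet their zero-one loss satisfies $\cL_\rho\le\cL+O(\rho)$ on the sphere.

For halfspaces we obtain the following guarantees.

\begin{theorem}[Halfspaces]\label{thm:half}
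Let $U$ be a constant. Homogeneous halfspaces can be properly learned in polynomial time to error
\begin{enumerate}
\item[(a)] $O(K^2)\,\opt+\eps$, if $\alpha\,\theta(u,v)\le\dis(u,v)\le K\alpha\,\theta(u,v)$ for some $\alpha>0$ and all $u,v$;
\item[(b)] $O(\opt^{1/3})+\eps$, if $\dis(u,v)\le U\theta(u,v)$ for all $u,v$;
\item[(c)] $O(\opt^{1/4})+\eps$, if the marginal is isotropic and its one-dimensional projections have densities at most $U$.
\end{enumerate}
In (a), the learner is given $K$, and uses $\widetilde O(d/\eps)$ examples when $K$ is constant. In (a) and (b), the inequalities are needed only when $v$ is one fixed optimal vector.
\end{theorem}

The well-behaved marginals of \cite{DKTZ20} satisfy (a) with $K=O(1)$. Parts (a) and (b) involve no density and no moment.

We next turn to other activations. We use the density conditions of \cite{DKTZ20}, with an envelope that is monotone, as it is in all their examples.

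\begin{definition}\label{def:wb}
Fix constants $U,R,B>0$. A marginal is \emph{well-behaved} if there is a non-increasing $\Gamma$ such that the density of every two-dimensional projection is at least $1/U$ on the disc of radius $R$ and at most $\Gamma(\nm x)$ everywhere, where
\[
\int_{\R^2}\Gamma(\nm x)\,dx\le U,\qquad \int_{\R^2}\nm x\,\Gamma(\nm x)\,dx\le U .
\]
A non-decreasing $\sigma:\R\to[0,1]$ is \emph{central} if $\sigma(R/4)-\sigma(-R/4)\ge1/B$ and, for all $0<h\le R/4$,
\[
\int_{-R/2}^{R/2}(\sigma(s+h)-\sigma(s))^2\,ds\ \ge\ \frac1B\int_{\R}(\sigma(s+h)-\sigma(s))^2\,ds .
\]
\end{definition}

Centrality says that a constant share of the variation of $\sigma$ occurs where the density is bounded below. Every monotone function that rises from $0$ to $1$ within $[-R/4,R/4]$ is central with $B=1$. The logistic functions $1/(1+e^{-s/\tau})$ with $0<\tau\le1$ are central with a common $B$, because their derivatives are within a factor of $4$ of $e^{-|s|/\tau}/\tau$.

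\begin{theorem}[Monotone activations]\label{thm:act}
Let the marginal be well-behaved, let $\sigma$ be a known central activation, and let the labels $y\in[0,1]$ be arbitrary. Put $\cL(w)=\E[(\sigma(\ip wx)-y)^2]$ and $\opt=\inf_{\nm w=1}\cL(w)$. In time $\poly(d,1/\eps)$ one can find, with probability $99\%$, a vector $\widehat w$ with $\nm{\widehat w}\le1$ and $\cL(\widehat w)\le C\,\opt+\eps$. The constant $C$ depends only on $U,R,B$.
\end{theorem}

Finally, we show that the exponents $2$, $1/3$ and $1/4$ above are all optimal.

\begin{theorem}[Hardness]\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no $\poly(d,1/\eps)$-time algorithm that outputs a homogeneous halfspace has any of the following guarantees.
\begin{enumerate}
\item[(i)] Error $c\kappa^2\err(\ws)+C\lambda+\eps$ under the hypotheses of Theorem~\ref{thm:intro} for $\cL=\err$. Here $C$ is any constant, $c=c(C)>0$, and $\kappa$ is any sufficiently large constant.
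\item[(ii)] Error $c(K^2/\log K)^{1/3}\opt+\eps$ in the setting of Theorem~\ref{thm:half}(a). Here $c>0$ is universal and $K$ is any sufficiently large constant.
\item[(iii)] Error $O(\opt^{1/3+a})+\eps$ in setting (b), or $O(\opt^{1/4+a})+\eps$ in setting (c). Here $a>0$ is any constant and $U$ is a universal constant.
\item[(iv)] Error $1/5$, given that $\dis(u,v)\ge\theta(u,v)/(2\pi)$ for all $u,v$ and that $\opt\le\eta$. Here $\eta>0$ is any constant.
\end{enumerate}
\end{theorem}

Thus the two inequalities in Theorem~\ref{thm:half}(a) together give a constant-factor proper learner, and neither does alone. Table~\ref{tab} summarizes the bounds. Two gaps remain. The hardness results concern proper learners only, and the best ratio in setting (a) is determined only between $K^{2/3-o(1)}$ and $K^2$.

\begin{table}[ht]
\centering
\def\arraystretch{1.2}
\caption{Error of proper halfspace learners, omitting the additive $\eps$.}\label{tab}
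\begin{tabular}{lcc}
\hline\hline
\textbf{Assumption} & Polynomial time & NP-hard\\
\hline\hline
$(\kappa,\lambda)$-round at $\ws$ & $O(\kappa^2\err(\ws)+\lambda)$ & $o(\kappa^2)\,\err(\ws)+O(\lambda)$\\
$\alpha\theta\le\dis\le K\alpha\theta$ & $O(K^2)\,\opt$ & $K^{2/3-o(1)}\opt$\\
$\dis\le U\theta$ & $O(\opt^{1/3})$ & $O(\opt^{1/3+a})$\\
Isotropic, bounded densities & $O(\opt^{1/4})$ & $O(\opt^{1/4+a})$\\
\hline
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

At the current point $w$ we collect cuts $z_1,\dots,z_n$ from examples on which $w$ has a loss. If $\cL(w)\gg\cL(\ws)$, almost all of them have nonnegative inner product with $\ws-w$. Their average can still be useless, since the good inner products may be tiny and the bad ones huge. Dividing each cut by its Euclidean length does not prevent this.

We instead divide $z_i$ by $(z_i^\top Az_i)^{1/2}$, where $A$ is a positive definite matrix of trace one. For \emph{any} set of cuts we can choose $A$ so that the normalized cuts have second moment at most $2$ in every direction. This bounds the effect of the bad cuts.

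The main point is that the normalization cannot destroy the good cuts. View $A$ as the covariance of a Gaussian perturbation of $\ws$. A cut whose normalized inner product with $\ws-w$ is small excludes the perturbed point with probability close to $1/2$. Since $A$ has trace one, the perturbation is short, and roundness says that short perturbations are excluded by few cuts. So a constant fraction of the normalized inner products are large. The dimension does not appear in this argument (Lemma~\ref{lem:struct}).

For the lower bound we take a variable with mean zero and variance one that equals a small $\gamma>0$ except with probability about $\gamma^2$. This is the extreme case of the Cauchy--Schwarz step in Lemma~\ref{lem:struct}. A reduction from Smooth Label Cover hides a direction along which the signed examples have this law. If the instance is far from satisfiable, the central limit theorem makes every direction nearly symmetric.

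\subsection{Related Work}

Constant-factor learners for halfspaces were given in \cite{ABL17,DKS18,DKTZ20}. Recent work treats affine halfspaces under log-concave marginals \cite{Zhe26,DKM26}, and reaches $\widetilde O(\opt)$ on the hypercube \cite{DIM26}, improving on \cite{CKSV25}. These results use concentration or moment bounds of the marginal. For the logistic loss, \cite{FCG21} proved error $\widetilde O(\sqrt{\opt})$ under anti-concentration and light tails, and \cite{JAA22} proved a matching lower bound for that loss. Proper learning with a margin is studied in \cite{DKM19}. Gaussian marginals admit a proper approximation scheme \cite{DKKTZ21}, which Theorem~\ref{thm:hard}(ii) rules out in our setting.

For single neurons, constant factors are known under well-behaved marginals for classes of Lipschitz activations \cite{DKTZ22,WZDD23}, and under Gaussian marginals for general monotone activations \cite{ZWDD25}. We know of no earlier constant-factor guarantee under heavy-tailed marginals that is uniform over steep and discontinuous activations.

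In optimization, normalized gradient descent handles objectives that are themselves locally quasi-convex \cite{HLS15}. Robust gradient methods such as \cite{DKK19} assume that the clean gradients have bounded covariance. The function $\cL_\rho$ is the objective of sharpness-aware minimization \cite{FKMN21}.

Several of our tools are borrowed. The normalization is an algorithmic form of the change of density in the factorization theorems of Nikishin and Maurey \cite{Nik70,Mau74}. Its potential function is that of Tyler's estimator and the Forster transform \cite{Tyl87,For02}, with the trace in place of the determinant. Controlling second moments before a perceptron step goes back to \cite{BFKV98}. Gaussian averaging is used to pass from directions to trace-one matrices in robust mean estimation \cite{DL22,CTBJ22}. The subspace in our reduction and its decoding come from \cite{GRSW16,BRS17}, and moment-matching tests for halfspaces appear in \cite{FGRW12}.

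\section{Preliminaries and Notation}

We write $\nm\cdot$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $[n]=\{1,\dots,n\}$. We set $\sign(0)=1$ and assume $d\ge2$ and $\eps,\delta\in(0,1/2)$. For unit vectors, $\nm{u-v}\le\theta(u,v)$. If $\nm u=1$ and $\nm{v-u}\le1/2$, then $\theta(u,v)\le2\nm{v-u}$. We write $\Pi$ for Euclidean projection onto $W$.

Upper bounds count real arithmetic operations, square roots, and the calls allowed by Definition~\ref{def:model}. When several runs produce candidates, we select the best to within $\eps$ on a fresh sample, by Hoeffding's inequality. Lower bounds apply to randomized algorithms that read their examples to polynomially many bits.

\section{Round Objectives Can Be Minimized Efficiently}

We prove Theorem~\ref{thm:intro} in the following form. No attempt is made to optimize constants.

\begin{theorem}\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:intro}, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $\widehat w\in W$ with $\cL(\widehat w)\le3\Lambda$, where
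\[
\Lambda=\max\big\{(1600\kappa)^2\cL(\ws),\ \lambda,\ \eps\big\}.
\]
It makes $O(T)$ iterations, where $T=O(\kappa^2\log(2/r))$. Each uses $O((d+\kappa^2\log(T/\delta))/\eps)$ examples, and time polynomial in this number.
\end{theorem}

Let $z_1,\dots,z_n$ be nonzero vectors and let $A$ be positive definite with trace one. Put $\tilde z_i=z_i/(z_i^\top Az_i)^{1/2}$. We say that $A$ \emph{balances} the vectors if
\begin{equation}\label{eq:bal}
\frac1n\sum_{i=1}^n\tilde z_i\tilde z_i^\top\preceq2I .
\end{equation}
Our main structural lemma turns two counting conditions into a descent direction.

\begin{lemma}[Balanced cuts point to the target]\label{lem:struct}
Let $A$ balance $z_1,\dots,z_n$ and put $g=\frac1n\sum_i\tilde z_i$. Then $\nm g\le\sqrt2$. Suppose moreover that $a\in\R^d$, $\rho>0$ and $\nu\geq 0$ satisfy:
\begin{enumerate}
\item for each $u$ with $\nm u\le\rho$, at most $0.3n$ indices have $\ip{z_i}{a+u}<0$;
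\item at most $\nu n$ indices have $\ip{z_i}{a}<0$.
\end{enumerate}
Then $\ip ga\ge\rho/400-\sqrt{2\nu}\,\nm a$.
\end{lemma}

\begin{proof}
For a unit vector $v$ we have $\ip gv^2\le\frac1n\sum_i\ip{\tilde z_i}v^2\le2$. This proves the first claim.

Let $p$ be the fraction of indices with $\ip{\tilde z_i}a<\rho/100$. Draw $u\sim N(0,(\rho/10)^2A)$. Since $A$ has trace one, $\E\nm u^2=\rho^2/100$, so $\pr[\nm u>\rho]\le0.01$. By the first condition, the expected fraction of indices with $\ip{z_i}{a+u}<0$ is at most $0.31$.

On the other hand, $\tilde z_i^\top A\tilde z_i=1$, so $\ip{\tilde z_i}u\sim N(0,(\rho/10)^2)$ for every $i$. Each index counted by $p$ therefore has $\ip{z_i}{a+u}<0$ with probability at least $\pr[N(0,1)\le-0.1]>0.46$. Hence $p\le0.31/0.46<3/4$. The indices with $\ip{\tilde z_i}a\ge0$ thus contribute at least $\frac14\cdot\frac\rho{100}$ to $\ip ga$.

By Cauchy--Schwarz, the second condition and \eqref{eq:bal}, the remaining indices contribute at least
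\[
-\sqrt\nu\,\Big(\frac1n\sum_i\ip{\tilde z_i}a^2\Big)^{1/2}\ge-\sqrt{2\nu}\,\nm a. \qedhere
\]
\end{proof}

\begin{lemma}[Balancing is always possible]\label{lem:bal}
For any nonzero $z_1,\dots,z_n\in\R^d$, a balancing matrix can be computed in time $\poly(n,d)$.
\end{lemma}

\begin{proof}
Start with $A=I/d$. Symmetric Gaussian elimination either verifies \eqref{eq:bal} or finds a unit vector $v$ for which the numbers $s_i=\ip{\tilde z_i}v^2$ have average greater than $2$. In the latter case, replace $A$ by $(nA+vv^\top)/(n+1)$ and repeat. The matrix stays positive definite with trace one.

The potential $\sum_i\ln(z_i^\top Az_i/\nm{z_i}^2)$ starts at $-n\ln d$. It is never positive, because $A\preceq I$. An update multiplies $z_i^\top Az_i$ by $(1+s_i/n)/(1+1/n)$, so it raises the potential by
\[
\sum_i\ln\Big(1+\frac{s_i}n\Big)-n\ln\Big(1+\frac1n\Big)\ \ge\ \ln\Big(1+\frac1n\sum_is_i\Big)-1\ \ge\ \ln3-1 .
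\]
There are therefore at most $11n\ln d$ updates.
\end{proof}

The algorithm steps along $g$ with geometrically decreasing step sizes. For a large universal constant $C_0$, set
\[
q=\frac1{3200\kappa},\qquad D_t=\sqrt2\,(1-q^2)^t,\qquad T=\lceil q^{-2}\ln(2/r)\rceil,
\]
\[
n=\lceil C_0(d+\kappa^2\ln(T/\delta))\rceil,\qquad m=\lceil2n/\eps\rceil .
\]

\begin{algorithm}[H]
\caption{Descent with balanced cuts}\label{alg}
\begin{algorithmic}[1]
\State If $W$ is convex, start at $w_0=\Pi(0)$. If $W$ is the sphere, make two runs, from $w_0=\pm e_1$.
\For{$t=0,\dots,T$}
\State Draw $m$ fresh examples and keep each $\omega$ independently with probability $\ell(w_t;\omega)$.
\State Let $N_t$ be the number kept. If $N_t<n$, end this run.
\State Take the cuts at $w_t$ of the first $n$ kept examples, balance them, and set $g_t=\frac1n\sum_i\tilde z_i$.
\State If $W$ is the sphere, replace $g_t$ by $g_t-\ip{g_t}{w_t}w_t$.
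\State $w_{t+1}\gets\Pi(w_t+qD_tg_t)$.
\EndFor
\State \textbf{return} the iterate with the smallest count $N_t$ over all runs.
\end{algorithmic}
\end{algorithm}

The next claim connects the values of $\cL$ to the counting conditions of Lemma~\ref{lem:struct}. For $w\in W$ define
\[
a(w)=\ws-w\ \text{ if $W$ is convex},\qquad a(w)=\ws-\ip{w}{\ws}w\ \text{ if $W$ is the sphere}.
\]
In both cases $\nm{a(w)}\le\nm{w-\ws}$.

\begin{claim}\label{clm:cuts}
Let $w\in W$ have $\cL(w)>0$. If $W$ is the sphere, assume also that $\ip w\ws\ge0$. Let $z$ be the cut at $w$ of an example conditioned on being kept. Then for every $u\in\R^d$,
\[
\pr[\ip z{a(w)+u}<0]\le\cL(\ws+u)/\cL(w).
\]
\end{claim}

\begin{proof}
Put $v=\ws+u$. We first show that $\ell(v;\omega)<\ell(w;\omega)$ implies $\ip z{a(w)+u}\ge0$. For convex $W$ this is the definition of a cut. On the sphere, apply that definition to $v/c$, which has the same loss as $v$. This gives $\ip z{v-cw}\ge0$ for every $c>0$, and by continuity for $c=0$. Now take $c=\ip w\ws$.

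The probability in the claim is therefore at most
\[
\frac{\E\big[\ell(w;\omega)\,\mathbf 1\{\ell(v;\omega)\ge\ell(w;\omega)\}\big]}{\cL(w)}\le\frac{\cL(v)}{\cL(w)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $w_t$, the count $N_t$ is binomial with mean $m\cL(w_t)$. By Bernstein's inequality and a union bound, with probability $1-\delta/2$ all counts satisfy
\begin{equation}\label{eq:count}
|N_t/m-\cL(w_t)|\le(\cL(w_t)+\eps)/4 .
\end{equation}
If some iterate $w_t$ with $t\le T$ has loss at most $\Lambda$, then \eqref{eq:count} gives $\cL(\widehat w)\le(5\Lambda+2\eps)/3\le3\Lambda$. It remains to find such an iterate.

In some run $\nm{w_0-\ws}\le\sqrt2=D_0$, and we follow that run. Suppose that $\nm{w_t-\ws}\le D_t$ and $\cL(w_t)>\Lambda$. Then $N_t\ge m\eps/2\ge n$ by \eqref{eq:count}, so the run continues. We show that $\nm{w_{t+1}-\ws}\le D_{t+1}$, except with probability $\delta/(2T)$.

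The projection does not increase the distance to $\ws$. This is standard for convex $W$. On the sphere, $g_t$ is orthogonal to $w_t$, so the point being projected has norm at least one, and $\Pi$ agrees with projection onto the unit ball. Also $\nm{g_t}\le\sqrt2$. If $\nm{w_t-\ws}\le D_t/2$, the new distance is thus at most $(1/2+\sqrt2q)D_t\le D_{t+1}$.

Otherwise put $\rho=\nm{w_t-\ws}/\kappa>D_t/(2\kappa)$ and $a=a(w_t)$. On the sphere, $D_t\le\sqrt2$ ensures $\ip{w_t}\ws\ge0$. Claim~\ref{clm:cuts}, roundness and the definition of $\Lambda$ give
\[
\pr[\ip z{a+u}<0]\le1/4\quad\text{for all }\nm u\le\rho,\qquad \pr[\ip za<0]\le(1600\kappa)^{-2}.
\]
The $n$ cuts are independent copies of $z$. Homogeneous halfspaces have VC dimension $d$, so the first condition of Lemma~\ref{lem:struct} holds by uniform convergence. The second holds with $\nu=2(1600\kappa)^{-2}$ by a Chernoff bound. By the choice of $n$, these fail with total probability at most $\delta/(2T)$.

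Let $g$ be the average computed in line 5. For both kinds of domain, $\ip{g_t}{\ws-w_t}=\ip ga$. Since $\nm a\le\kappa\rho$, Lemma~\ref{lem:struct} yields
\[
\ip{g_t}{\ws-w_t}\ge\frac\rho{400}-\frac{\kappa\rho}{800\kappa}=\frac\rho{800}\ge2qD_t .
\]
Consequently
\[
\nm{w_{t+1}-\ws}^2\le D_t^2-4q^2D_t^2+2q^2D_t^2\le D_{t+1}^2 .
\]
By induction, either an iterate before time $T$ has loss at most $\Lambda$, or $\nm{w_T-\ws}\le D_T\le r$. In the second case $\cL(w_T)\le\lambda\le\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Fix any $\ws\in W$. Since $W$ has diameter at most $2$, the objective is $(2/\rho,\,4\cL_\rho(\ws))$-round at $\ws$. Apply Theorem~\ref{thm:main} with $r=\rho$. The algorithm does not depend on $\ws$, so we may take $\ws$ to nearly attain the infimum.
\end{proof}

\section{Halfspaces and Monotone Neurons Have Round Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
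Let $W$ be the sphere and $\cL=\err$. Let $\ws$ be an optimal unit vector. (When the assumptions hold for all directions, $\cL$ is continuous on $W$, so one exists.) The triangle inequality gives
\[
\dis(w,\ws)-\opt\le\cL(w)\le\dis(w,\ws)+\opt .
\]

(a) Take $\kappa=32K$. Let $w\in W$ and $\nm{v-\ws}\le\nm{w-\ws}/\kappa$. Then $\theta(v,\ws)\le2\theta(w,\ws)/\kappa$, so
\[
\cL(v)\le\frac{\alpha\,\theta(w,\ws)}{16}+\opt\le\frac{\cL(w)+\opt}{16}+\opt .
\]
This is at most $\cL(w)/4$ when $\cL(w)\ge6\,\opt$. Since $\dis\le1$ forces $\alpha\le1$, we also have $\cL\le\opt+\eps$ within distance $r=\eps/(2K)$ of $\ws$. Apply Theorem~\ref{thm:main} with $\lambda=6\,\opt+\eps$ and rescale $\eps$.

(b) For $\rho\le1/2$ we have $\cL_\rho(\ws)\le\opt+2U\rho$. Corollary~\ref{cor:flat} gives error $O(\opt/\rho^2+\rho)+\eps$. Run it for every $\rho=2^{-j}$ in $[\eps^2,1/2]$ and keep the best output. One of these values is within a constant factor of $\max\{\opt^{1/3},\eps\}$, and it gives error $O(\opt^{1/3}+\eps)$.

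(c) For $\nm u\le\rho\le 1/2$ and any $s>0$,
\[
\dis(\ws+u,\ws)\le\pr[|\ip\ws x|\le s]+\pr[|\ip ux|\ge s]\le2Us+\rho^2/s^2 .
\]
Taking $s=\rho^{2/3}$ gives $\cL_\rho(\ws)\le\opt+O(\rho^{2/3})$. Proceed as in (b), now with $\rho$ close to $\max\{\opt^{3/8},\eps^{3/2}\}$.
\end{proof}

For Theorem~\ref{thm:act}, fix a unit vector $\ws$ and define
\[
\Delta(w)=\E\big[(\sigma(\ip wx)-\sigma(\ip\ws x))^2\big],\qquad J(h)=\int_\R(\sigma(s+h)-\sigma(s))^2\,ds .
\]
The next lemma bounds $\Delta$ from both sides in terms of $J$. The shape of $\sigma$ then cancels in the definition of roundness.

\begin{lemma}\label{lem:act}
Under the assumptions of Theorem~\ref{thm:act}, the following hold.
\begin{enumerate}
\item $\Delta(\ws+u)\le4U\nm u$. If $\nm u\le bh$ with $0<b\le1$ and $h>0$, then $\Delta(\ws+u)\le24Ub\,J(h)$.
\item If $\nm u\le2$ and $|\ip u\ws|\le\nm u/10$, then $\Delta(\ws+u)\ge\frac R{4UB}\,J(R\nm u/8)$.
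\item If $w=0$ or $\theta(w,\ws)>1/10$, then $\Delta(w)\ge c_1$, where $c_1=(R/100)^2/(4UB^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part we work in a plane containing the two vectors involved, with coordinates $x_1=\ip\ws x$ and $x_2$.

(1) The function $J$ is non-decreasing, and $J(h)\le\int(\sigma(s+h)-\sigma(s))\,ds\le h$. Splitting an increment of $\sigma$ into $k$ nonnegative increments gives $kJ(h)\le J(kh)\le k^2J(h)$ for integers $k\ge1$. Using $k=\lfloor1/c\rfloor$ for $c\le1$ and $k=\lceil c\rceil$ for $c>1$, we get
\begin{equation}\label{eq:J}
J(ch)\le(2c+4c^2)J(h)\qquad\text{for all }c>0 .
\end{equation}
Since $\Gamma$ is non-increasing, there is a measure $\mu$ with $\Gamma(\nm x)=\int\mathbf 1\{\nm x\le s\}\,d\mu(s)$ almost everywhere. The integral conditions on $\Gamma$ imply $\int s^2d\mu\le U$ and $\int s^3d\mu\le U$. On the disc of radius $s$,
\[
(\sigma(x_1+\ip ux)-\sigma(x_1))^2\le(\sigma(x_1+s\nm u)-\sigma(x_1))^2+(\sigma(x_1)-\sigma(x_1-s\nm u))^2 .
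\]
The right side integrates to $4sJ(s\nm u)$ over the strip $|x_2|\le s$. Hence $\Delta(\ws+u)\le\int4sJ(s\nm u)\,d\mu(s)$. The first bound follows from $J(h)\le h$. The second follows from \eqref{eq:J} with $c=bs$.

(2) Orient $x_2$ so that the second coordinate of $u$ is at least $0.99\nm u$. The rectangle $|x_1|\le R/2$, $R/4\le x_2\le R/2$ lies in the disc of radius $R$. On it, $\ip ux\ge h$, where $h=R\nm u/8\le R/4$. So
\[
\Delta(\ws+u)\ge\frac1U\cdot\frac R4\int_{-R/2}^{R/2}(\sigma(s+h)-\sigma(s))^2ds\ge\frac R{4UB}J(h).
\]

(3) The plane contains a unit vector $e$ with $\ip ew\le0$ and $\ip e\ws\ge\sin(1/10)$. Put $f(x)=\sigma(x_1)-\sigma(\ip wx)$ and $h=R/100$. By monotonicity,
\[
f(x+Re/8)-f(x)\ge\sigma(x_1+h)-\sigma(x_1)\ge0 .
\]
Square this and integrate over $[-R/2,R/2]^2$. Both this square and its translate by $Re/8$ lie in the disc of radius $R$. Together with Cauchy--Schwarz, this gives
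\[
4U\Delta(w)\ge R\int_{-R/2}^{R/2}(\sigma(s+h)-\sigma(s))^2ds\ge\Big(\int_{-R/2}^{R/2}(\sigma(s+h)-\sigma(s))\,ds\Big)^2 .
\]
The last integral is at least $h(\sigma(R/4)-\sigma(-R/4))\ge h/B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:act}]
Choose a unit vector $\ws$ with $\eta:=\cL(\ws)\le\opt+\eps$. For every $w$,
\begin{equation}\label{eq:tri}
\cL(w)\le2\Delta(w)+2\eta,\qquad\Delta(w)\le2\cL(w)+2\eta .
\end{equation}
We may assume that $\eps$ and $\eta$ are below any fixed constant, since all losses are at most one.

First apply Corollary~\ref{cor:flat} on the unit ball, with a small constant $\rho$. By Lemma~\ref{lem:act}(1), $\cL_\rho(\ws)\le2\eta+8U\rho$. The output $w'$ therefore has $\Delta(w')=O(\eta/\rho^2+\rho+\eps)<c_1$. By Lemma~\ref{lem:act}(3), the unit vector $\bar w=w'/\nm{w'}$ is within angle $1/10$ of $\ws$.

Next, for each integer $0\le j\le1/(10\eps)$, run Algorithm~\ref{alg} on the convex set
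\[
W_j=\{w:\nm w\le1,\ \ip w{\bar w}=\cos(j\eps)\},
\]
and keep the best output. For the analysis, rotate $\ws$ towards $\bar w$ by an angle less than $\eps$, so that it lies in some $W_j$. Its loss becomes at most $2\eta+8U\eps$. From now on $\ws$, $\eta$ and $\Delta$ refer to the rotated vector, so $\eta=O(\opt+\eps)$.

Let $w\in W_j$ and $u=w-\ws$. Since $u$ is orthogonal to $\bar w$, we have $|\ip u\ws|\le\nm u/10$. Let $\kappa\ge8/R$ and $\nm{v-\ws}\le\nm u/\kappa$. Parts (1) and (2) of Lemma~\ref{lem:act}, with $h=R\nm u/8$ and $b=8/(R\kappa)$, give
\[
\Delta(v)\le\frac{192U}{R\kappa}J(h)\le\frac{768U^2B}{R^2\kappa}\Delta(w).
\]
Choose the constant $\kappa$ so that this is at most $\Delta(w)/32$. By \eqref{eq:tri}, $\cL(v)\le(\cL(w)+17\eta)/8$, which is at most $\cL(w)/4$ when $\cL(w)\ge17\eta$. Theorem~\ref{thm:main} now applies with $\lambda=17\eta+8U\eps$ and $r=\eps$. It gives loss $O(\opt+\eps)$, and we rescale $\eps$.
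\end{proof}

The proofs in this section use the data only through bounds on $\cL$ with additive slack. Replacing $\D$ by a distribution at total variation distance $\eta_0$ changes $\cL$ by at most $\eta_0$ everywhere. So Theorems~\ref{thm:half} and~\ref{thm:act} also hold when both points and labels are corrupted in this way, with $\opt+\eta_0$ in place of $\opt$.

\section{Efficient Proper Learners Cannot Do Better}

In this section we prove Theorem~\ref{thm:hard}. An instance of Smooth Label Cover consists of a regular graph $(V,E)$ and, for each edge $e$ and each endpoint $v$ of $e$, a map $\pi_{ev}:[k]\to[k']$. An assignment $F:V\to[k]$ satisfies $e=(v,v')$ if $\pi_{ev}(F(v))=\pi_{ev'}(F(v'))$.

\begin{theorem}[{\cite{GRSW16}; see \cite[Theorem 2.1]{BRS17}}]\label{thm:lc}
For all $\zeta,\chi>0$ there are integers $k,k'$, and an integer $p$ depending only on $\zeta$, such that it is NP-hard to distinguish between
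\begin{itemize}
\item[] YES: some assignment satisfies all edges;
\item[] NO: every assignment satisfies less than a $\zeta$ fraction of the edges.
\end{itemize}
This holds for instances with the following three properties. Every preimage $\pi_{ev}^{-1}(j)$ has size at most $p$. For each $v$ and all $i\ne i'$, at most a $\chi$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$. Every set of at least $|V|/100$ vertices spans at least $|E|/20000$ edges.
\end{theorem}

Let $H$ be the space of tuples $b=(b_v)_{v\in V}$, with $b_v\in\R^k$, such that
\begin{equation}\label{eq:fold}
\sum_{i\in\pi_{ev}^{-1}(j)}b_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}b_{v'}(i)\qquad\text{for all }e=(v,v')\in E\text{ and }j\in[k'] .
\end{equation}
Give $H$ the inner product $\ip b{b'}=\E_v\ip{b_v}{b'_v}$, where $v$ is uniform in $V$. The next lemma is the decoding argument of \cite[Section 3.3]{BRS17}. We include its proof for completeness.

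\begin{lemma}\label{lem:decode}
For every $\beta\in(0,1)$ there are $\zeta,\chi>0$ with the following property. In the NO case, for every $b\in H$, fewer than $|V|/100$ vertices have both $\nm{b_v}_\infty\ge\beta$ and $\nm{b_v}\le10$.
\end{lemma}

\begin{proof}
Set $\zeta=(\beta^2/400)^2/40000$. This determines $p$. Then set $\chi=(\beta^2/(1600p^2))^2/40000$. Suppose that the set $V_0$ of such vertices has size at least $|V|/100$. For $v\in V_0$ put
\[
S_v=\{i:|b_v(i)|\ge\beta/2\},\qquad S'_v=\{i:|b_v(i)|\ge\beta/(4p)\}.
\]
Then $1\le|S_v|\le400/\beta^2$ and $|S'_v|\le1600p^2/\beta^2$. Take a union bound over pairs in $S'_v$ and sum over $v\in V_0$. It shows that at most $|E|/40000$ edges $e$ have an endpoint $v\in V_0$ for which $\pi_{ev}$ is not injective on $S'_v$. So at least $|E|/40000$ edges lie inside $V_0$ and have this injectivity at both ends.

Let $e=(v,v')$ be such an edge. Choose $i$ with $|b_v(i)|\ge\beta$ and let $j=\pi_{ev}(i)$. On each side of \eqref{eq:fold}, at most one term has magnitude $\beta/(4p)$ or more, and the other terms have total magnitude at most $\beta/4$. The left side thus has magnitude at least $3\beta/4$. Hence some $i'\in\pi_{ev'}^{-1}(j)$ has $|b_{v'}(i')|\ge\beta/2$.

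Assign to each $v\in V_0$ an independent uniform label from $S_v$. Each of these edges is satisfied with probability at least $(\beta^2/400)^2$. So some assignment satisfies a $\zeta$ fraction of all edges, a contradiction.
\end{proof}

We now build the hard distribution. Fix constants $\gamma\in(0,1/2]$ and $\tau\in(0,1]$, and take the instances given by Lemma~\ref{lem:decode} for $\beta=\gamma\tau^3/10^4$. Let $\xi\in\R^k$ have independent coordinates with
\[
\pr[\xi_i=\gamma]=\frac1{1+\gamma^2},\qquad\pr[\xi_i=-1/\gamma]=\frac{\gamma^2}{1+\gamma^2}.
\]
They have mean zero and variance one, and $\E|\xi_i|^3\le1/\gamma$. Draw a uniform vertex $v$, and let $h\in H$ be the vector that satisfies $\ip bh=\ip{b_v}\xi$ for all $b\in H$. Then $\E\ip bh^2=\nm b^2$.

Identify $\R\oplus H$ isometrically with $\R^d$, and let $e_0$ be the unit vector of the first summand. Let $Q$ be the law of
\[
z=(0,h)+\tau G,\qquad G\sim N(0,I_d).
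\]
Any law of $z$ with a density defines labeled examples $(x,y)=(yz,y)$, where $y$ is an independent uniform sign. For these examples $\err(w)=\pr[\ip wz<0]$.

\begin{lemma}\label{lem:Q}
The distribution $Q$ has the following properties.
\begin{enumerate}
\item In the YES case, there is a unit vector $b\in H$ such that $\ip bh$ has the law of $\xi_1$.
\item In the NO case, every halfspace has error at least $0.48$.
\item In both cases, $\E[zz^\top]\preceq2I$, the one-dimensional projections have densities at most $1/\tau$, and $\dis(u,u')\le(2/\tau)\,\theta(u,u')$ for all $u,u'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $F$ satisfy all edges, and let $b_v$ be the standard basis vector with index $F(v)$. Then $b$ satisfies \eqref{eq:fold} and has norm one, and $\ip bh=\xi_{F(v)}$.

(2) Write $w=(w_0,b)$. If $b=0$, the error is $1/2$. Otherwise scale $w$ so that $\nm b=1$. Let $\Phi$ be the normal distribution function and put $f(s)=\Phi(-s/(\tau\nm w))$. Then $\err(w)=\E_v\E_\xi f(\ip{b_v}\xi)$, and $|f'''|\le\tau^{-3}$.

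If $\xi$ were a standard Gaussian vector, the inner expectation would be $1/2$ by symmetry. Replace the coordinates of $\xi$ by Gaussians one at a time. The first two moments agree, and both third absolute moments are at most $1/\gamma$. Taylor's theorem therefore gives
\[
\Big|\E_\xi f(\ip{b_v}\xi)-\frac12\Big|\le\frac1{3\gamma\tau^3}\sum_i|b_v(i)|^3\le\frac{\nm{b_v}_\infty\nm{b_v}^2}{\gamma\tau^3}.
\]
By Markov's inequality and Lemma~\ref{lem:decode}, at least $98\%$ of the vertices have $\nm{b_v}\le10$ and $\nm{b_v}_\infty<\beta$. For these vertices the right side is at most $0.01$. Hence $\err(w)\ge0.98\cdot0.49>0.48$.

(3) The first two claims follow from $\E\ip bh^2=\nm b^2$ and from the Gaussian summand. For the third, project onto a plane containing $u,u'$ and condition on $h$. The projection of $z$ is $N(\bar z,\tau^2I_2)$, where $\E\nm{\bar z}\le\sqrt2$. The density of its polar angle at a unit vector $e$ is at most
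\[
\frac1{2\pi\tau^2}\int_0^\infty s\,\exp\Big(-\frac{(s-\ip{\bar z}e)^2}{2\tau^2}\Big)ds\le\frac1{2\pi}+\frac{\nm{\bar z}}{\sqrt{2\pi}\,\tau}.
\]
The expectation of this bound is at most $1/\tau$. The disagreement region consists of two sectors of angle $\theta(u,u')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
In each part we construct an efficiently samplable distribution. In the YES case, the supposed learner, run with a small constant $\eps$, returns a halfspace whose error is a constant below that of every halfspace in the NO case. Running it for its allotted time and estimating the error of its output decides Label Cover with bounded error. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. Below, $b$ is the vector from Lemma~\ref{lem:Q}(1).

\medskip\noindent\emph{Part (i).}
Use $Q$ with $\tau=\gamma^2$, and let $\ws=(0,b)$. Chebyshev's inequality gives
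\[
\pr[\ip\ws z\le\gamma/2]\le\gamma^2+4\tau^2/\gamma^2=5\gamma^2,\qquad\pr[|\ip uz|\ge\gamma/2]\le8\nm u^2/\gamma^2 .
\]
Hence $\err(\ws+u)\le5\gamma^2+8\nm u^2/\gamma^2$. Set $\gamma=C_1/\kappa$. As in the proof of Corollary~\ref{cor:flat}, the hypotheses of Theorem~\ref{thm:intro} hold with $r=2/\kappa$ and
\[
\lambda=20C_1^2/\kappa^2+128/C_1^2 .
\]
Also $\kappa^2\err(\ws)\le5C_1^2$. Choose $C_1$ with $128C/C_1^2\le0.1$, and let $c=1/(50C_1^2)$. For large $\kappa$, the promised error is at most $0.3+\eps$. In the NO case every error is at least $0.48$.

\medskip
For the remaining parts we mix $Q$ with an easy distribution. Let $G_s$ be the standard Gaussian on $\R^d$ conditioned on $\ip{e_0}z\ge s$. Draw $z$ from $\mu Q+(1-\mu)G_s$, for a weight $\mu\in(0,1)$. In the NO case every halfspace has error at least $0.48\mu$. For a parameter $\rho\in(0,1]$, set
\[
M=\sqrt{8\ln(1/\gamma)},\qquad\tau=\rho\gamma/M,\qquad\ws=(1,\rho b).
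\]
In the YES case, the error of $\ws$ under $Q$ is at most $\gamma^2+\exp(-\rho^2\gamma^2/(4\tau^2))=2\gamma^2$.

\medskip\noindent\emph{Parts (ii) and (iv).}
Take $s=0$, $\mu=1/2$ and $\rho=\gamma^2$. Under $G_0$ the marginal of $x$ is the standard Gaussian, and the label is $h_{e_0}(x)$. The error of $\ws$ there is $\theta(\ws,e_0)/\pi\le\gamma^2$. So $\opt\le2\gamma^2$ in the YES case, against $0.24$ in the NO case. Moreover,
\[
\frac{\theta(u,u')}{2\pi}\le\dis(u,u')\le\frac8\tau\cdot\frac{\theta(u,u')}{2\pi}.
\]
Taking $\gamma$ small proves (iv). For (ii), choose $\gamma$ so that $K=8/\tau=8M/\gamma^3$. The ratio $1/(20\gamma^2)=\Omega((K^2/\log K)^{1/3})$ would give error $0.1+\eps$ in the YES case.

\medskip\noindent\emph{Part (iii).}
Take $s=1$ and $\rho=1/M$, so that $\tau=\gamma/M^2$. The density of $G_1$ is at most $7$ times the Gaussian density. Under $G_1$ the error of $\ws$ is at most $\pr[N(0,1)\le-M]\le\gamma^4$.

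For setting (b), take $\mu=\tau$. Then $\dis(u,u')\le(2+7/\pi)\,\theta(u,u')$. In the YES case $\opt\le2\mu\gamma^2+\gamma^4\le3\gamma^3$. In the NO case every error is at least $0.48\gamma/M^2$. For small enough $\gamma$, this exceeds any fixed multiple of $(3\gamma^3)^{1/3+a}$.

For setting (c), take $\mu=\tau^{2/3}$ and multiply the points drawn from $Q$ by $\mu^{-1/2}$. This changes no classification error. The marginal has mean zero and covariance at most $9I$. Its one-dimensional densities are at most $\mu^{3/2}/\tau+3=4$. Whitening makes it isotropic with one-dimensional densities at most $12$, and maps homogeneous halfspaces bijectively to homogeneous halfspaces. In the YES case $\opt\le3\gamma^{8/3}$. In the NO case every error is at least $0.48\gamma^{2/3}/M^{4/3}$. For small enough $\gamma$, this exceeds any fixed multiple of $(3\gamma^{8/3})^{1/4+a}$.
\end{proof}

\end{document}
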